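\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}
\newcommand{\hm}{h_{\min}}

\title{The worst-case rate of adaptive prediction correction algorithms for pseudo-convex/convex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Han, Wang and Cai proved that their prediction-correction algorithms reduce the squared gradient norm of a smooth pseudo-convex function at the rate $O(1/K)$, with a constant step size or with a line search. We show that the exponent cannot be improved for the line search version. For every fixed choice of its parameters, the worst-case value of $\min_{k<K}\|\nabla f(x^k)\|^2/(L^2\|x^0-x^*\|^2)$ is
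$K^{-1}\exp(-\Theta(\sqrt{\log K}))$.
The worst case is taken over all dimensions and all sufficiently large Lipschitz constants $L$. The examples depend on $K$, have dimension $K^{o(1)}$, and also cover the extra-gradient algorithm with backtracking. They require that steps of size $K^{1/2+o(1)}/L$ be permitted, and the exponent $1/2$ in this requirement is sharp. In contrast, the rate is $O(K^{-3/2})$ for the constant step size, and $O(K^{-2})$ for both versions when $f$ is convex. Thus the line search is polynomially slower than the constant step size in the pseudo-convex worst case.
\end{abstract}

\noindent\textbf{Keywords:} Prediction correction algorithm; Pseudo-convex optimization; Adaptive step size; Lower bound; Extra-gradient algorithm

\section{Introduction}

Pseudo-convex functions keep two useful features of convex functions: their sublevel sets are convex and their stationary points are minimizers. Their gradients are pseudo-monotone, so they can be minimized by algorithms designed for variational inequalities, such as the extra-gradient algorithm \cite{Ko76}. These algorithms are usually combined with a line search that compares the gradients at the current point and at the predicted point \cite{HL02,Kh87,Ts00}. The line search needs no Lipschitz constant and permits long steps.

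Li, Han, Wang and Cai \cite{LHWC} recently introduced three prediction-correction algorithms with an adjustment coefficient $\beta$. Algorithms 1 and 2 are for pseudo-convex functions and use a constant and an adaptive step size, respectively. Algorithm 3 is for convex functions. For each of them, the average of $\|\nabla f(x^k)\|^2$ over $K$ iterations is $O(1/K)$ \cite[Theorems 2, 4 and 6]{LHWC}. An average cannot decay faster, because of its first term. However, the number of iterations before the algorithms stop is governed by
\[
\epsilon_K=\min_{0\le k<K}\|\nabla f(x^k)\|.
\]
This paper asks how far the resulting bound $\epsilon_K^2=O(1/K)$ can be improved.

For monotone operators, the order $1/K$ of the squared residual is well understood \cite{COZ22,GLG22,MS10}. It is exact for the extra-gradient algorithm with a constant step size \cite{GPDO20}, but the examples are rotations, which are not gradients. Lower bounds for smooth nonconvex minimization \cite{CDHS20,CGT10} either use functions that are not pseudo-convex or measure the initial error by the function value instead of the distance to a minimizer. Those of \cite{HSS20} concern function values of quasar-convex functions. On convex functions, gradient descent achieves $\epsilon_K^2=O(K^{-2})$ \cite{Ne12}. On quasi-convex functions, steepest descent converges \cite{KM96}, and normalized gradient descent has a rate in function value \cite{HLS15}. We know of no earlier lower bound close to $1/K$, in terms of the initial distance, for a prediction-correction algorithm on pseudo-convex functions.

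Let $L$ be the Lipschitz constant of $\nabla f$ and $R=\|x^0-x^*\|$. Our contributions are the following.
\begin{itemize}
\item We construct a pseudo-convex function on which every gradient evaluated during the first $K$ iterations of Algorithm 2 has norm at least $LR/(\sqrt K\,\Gamma_K)$, where $\Gamma_K=\exp(C\sqrt{\log K})$. The construction needs a first trial step of at least $\Gamma_K/L$ and a step size cap of at least $\sqrt K\,\Gamma_K/L$. For fixed parameters, both conditions hold when $L$ is large (Theorem \ref{th-lower}).
\item We prove a matching upper bound, up to the constant in the exponential, whenever the first trial step is at least $1/L$ (Theorem \ref{th-upper}). So the rate of \cite{LHWC} can be improved by a factor $\exp(\Theta(\sqrt{\log K}))$ and by no more.
\item We show that the slowdown needs both long steps and nonconvexity. A smaller cap gives a polynomially better rate, which is $O(K^{-3/2})$ for Algorithm 1 (Theorem \ref{th-cap}). On convex functions, all three algorithms have the rate $O(K^{-2})$ (Theorem \ref{th-convex}).
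\end{itemize}

Section 2 recalls the algorithms and explains the idea of the example. Section 3 treats the pseudo-convex case, and Section 4 the convex case. Section 5 concludes the paper.

\section{Preliminaries}

\subsection{Basic notions and properties}

We consider the problem $\min_{x\in\R^n}f(x)$ with $f$ differentiable. The projection onto a closed convex set $D$ is written $\mathbf P_D$, and $\mathbb B(x,r)$ is a closed Euclidean ball. The function $f$ is pseudo-convex if $\ip{\nabla f(x)}{y-x}\ge0$ implies $f(y)\ge f(x)$. This is equivalent to the pseudo-monotonicity of $\nabla f$ \cite{KS90}, which is the definition in \cite{LHWC}. A pseudo-convex function is quasi-convex \cite{Ma65}, so
\begin{equation}\label{qc}
f(y)\le f(x)\quad\Longrightarrow\quad\ip{\nabla f(x)}{x-y}\ge0.
\end{equation}

\begin{assumption}\label{as}
The function $f$ is pseudo-convex, has a minimizer $x^*$, and $\nabla f$ is $L$-Lipschitz continuous.
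\end{assumption}

We write $f^*=f(x^*)$ and $R=\|x^0-x^*\|$. We keep the numbering of the algorithms in \cite{LHWC} and omit their stopping test. If a gradient $\nabla f(x^k)$ vanishes, the algorithm stops and $\epsilon_K=0$ for $K>k$.

\begin{framed}
\noindent\textbf{Algorithm 2 of \cite{LHWC}.}

\noindent\textbf{Step 0:} Choose $x^0$, $0<\mu<\nu<1$, $0<\theta<1<\tau$, $0<\hl\le\gamma^0\le\hu$, and $\beta\in(0,1]$ such that $\kappa:=2\beta-1-\beta^2\nu^2>0$. Repeat the following steps for $k=0,1,\dots$

\noindent\textbf{Step 1:} Let
\[
r_k(\gamma)=\frac{\|\nabla f(x^k-\gamma\nabla f(x^k))-\nabla f(x^k)\|}{\|\nabla f(x^k)\|}.
\]
Start with $\gamma=\gamma^k$. While $r_k(\gamma)>\nu$, replace $\gamma$ by $\theta\gamma\min\{1,1/r_k(\gamma)\}$. Then set $h_k=\gamma$.

\noindent\textbf{Step 2:} Set
\[
z^k=x^k-h_k\nabla f(x^k),\quad d^k=h_k\big((1-\beta)\nabla f(x^k)+\beta\nabla f(z^k)\big),\quad x^{k+1}=x^k-d^k.
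\]

\noindent\textbf{Step 3:} Set $\gamma^{k+1}=\mathbf P_{[\hl,\hu]}(\tau h_k)$ if $r_k(h_k)\le\mu$, and $\gamma^{k+1}=\mathbf P_{[\hl,\hu]}(h_k)$ otherwise.
\end{framed}

The condition $\kappa>0$ describes the range of $\beta$ in \cite{LHWC}. That paper also takes $\hl<1\le\gamma^0$, which we do not require. All our results remain valid for \emph{plain backtracking}, in which a rejected $\gamma$ is replaced by $\theta\gamma$. With $\beta=1$ and $\hl=\hu$, this variant is the extra-gradient algorithm with the line search of \cite{Ts00}.

Algorithm 1 consists of Step 2 with a constant $h_k=h\in(0,1/L)$. For it we put $\nu=hL$ and $\hu=h$, and again $\kappa>0$ is required. Algorithm 3 is recalled in Section 4. Whenever a line search is used, we assume $\gamma^0L\ge1$. Define
\[
\hm=h\ \text{ for Algorithm 1},\qquad \hm=\theta\nu/L\ \text{ otherwise},\qquad \ell_k=\|x^k-z^k\|.
\]

\begin{lemma}\label{lem-step}
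If $\nabla f$ is $L$-Lipschitz continuous, then $\hm\le h_k\le\hu$ and
\begin{equation}\label{ls}
\|\nabla f(z^k)-\nabla f(x^k)\|\le\nu\|\nabla f(x^k)\|.
\end{equation}
\end{lemma}
\begin{proof}
Only the lower bound for the line search needs an argument. A rejected trial satisfies $\nu<r_k(\gamma)\le\gamma L$. Hence the search terminates, and the trial after a rejection is at least $\theta\min\{\gamma,1/L\}\ge\theta\nu/L$. Since $\gamma^0\ge1/L$ and $\gamma^{k+1}\ge h_k$, the claim follows by induction.
\end{proof}

The next inequality is the computation in \cite[Propositions 1 and 2]{LHWC}, with an arbitrary point in place of $x^*$.

\begin{lemma}\label{lem-basic}
Under Assumption \ref{as}, Algorithms 1 and 2 satisfy $f(z^k)\le f(x^k)$, $\|x^{k+1}-z^k\|\le\nu\ell_k$ and, for all $y\in\R^n$,
\begin{equation}\label{basic}
\begin{split}
\|x^{k+1}-y\|^2\le{}&\|x^k-y\|^2-\kappa\ell_k^2\\
&-2h_k\big[(1-\beta)\ip{\nabla f(x^k)}{x^k-y}+\beta\ip{\nabla f(z^k)}{z^k-y}\big].
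\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Let $a=x^k-z^k$ and $w=h_k(\nabla f(z^k)-\nabla f(x^k))$, so that $\|w\|\le\nu\ell_k$ and $d^k=a+\beta w$. Then $x^{k+1}-z^k=-\beta w$. Also $\ip{\nabla f(z^k)}{x^k-z^k}=\ip{a+w}{a}/h_k\ge0$, which gives $f(z^k)\le f(x^k)$. Expanding $\|x^k-d^k-y\|^2$ gives (\ref{basic}), because
\[
\|a+\beta w\|^2-2\beta\ip{a+w}{a}=(1-2\beta)\ell_k^2+\beta^2\|w\|^2\le-\kappa\ell_k^2.\qedhere
\]
\end{proof}

We also use the inscribed ball argument from the analysis of normalized gradient methods \cite{HLS15}, \cite[Section 3.2]{Ne18}.

\begin{lemma}\label{lem-ball}
Under Assumption \ref{as}, $\ip{\nabla f(x)}{x-x^*}\ge\|\nabla f(x)\|\sqrt{2(f(x)-f^*)/L}$ for all $x$.
\end{lemma}
\begin{proof}
By the descent lemma, $f\le f(x)$ on the ball of radius $\sqrt{2(f(x)-f^*)/L}$ around $x^*$. Apply (\ref{qc}) to the point of this ball that maximizes $\ip{\nabla f(x)}{\cdot}$.
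\end{proof}

\subsection{Motivation}

The line search examines $z^k$, but it never examines $x^{k+1}$. After a long step these points can be far apart, and $f(x^{k+1})$ can be much larger than $f(z^k)$.

Suppose that the algorithm removes an error of length $a$ in one direction. Its correction step can create a new error whose length is a fixed fraction of $a$. We divide the new error among $b$ orthogonal directions and force the algorithm to remove the $b$ pieces one at a time. Each piece then creates $b$ smaller pieces. With $m$ generations there are at least $K=b^m$ iterations, and the smallest pieces have length $R/(C^m\sqrt K)$.

The function must tell the algorithm which piece to remove next. At most $mb$ pieces are waiting at any time, so about $mb$ nested sublevel sets, up to a logarithmic factor, are enough for this. The same sublevel sets are crossed again and again. The loss compared with $1/\sqrt K$ is therefore $C^m$ times a power of $mb$, and $m\approx\sqrt{\log K}$ balances the two factors. Section 3.1 makes this construction precise. Section 3.2 finds a similar tree in every run of the algorithm, which gives the upper bound.

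\section{Worst-case rates: pseudo-convex case}

\subsection{A lower bound for the adaptive algorithm}

We first give a condition under which prescribed gradients belong to a smooth pseudo-convex function. Building worst cases by interpolation is a standard idea for convex functions \cite{THG17}, and so is building them from nested convex sets \cite{BP22}. Here we need a Lipschitz constant that does not depend on the data.

\begin{lemma}\label{lem-int}
Let $(p_i,g_i,\lambda_i)$, $1\le i\le N$, consist of points $p_i\in\R^n$, vectors $g_i$ with $0<\|g_i\|\le1$, and positive integers $\lambda_i$, called levels. Put $p_0=0$, $\lambda_0=0$ and $\bar g_i=g_i/\|g_i\|$. Suppose that
\begin{equation}\label{sep}
\ip{\bar g_i}{p_i-p_{i'}}\ge4(\lambda_i-\lambda_{i'}+1)\quad\text{whenever } i\ge1,\ i'\ne i,\ \lambda_{i'}\le\lambda_i.
\end{equation}
Then there is a pseudo-convex function $f$ with a $3$-Lipschitz gradient and the unique minimizer $0$, such that $\nabla f(p_i)=g_i$ for $1\le i\le N$.
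\end{lemma}

\begin{proof}
\emph{Nested sets.} Let $t_i=1+\|g_i\|\in(1,2]$, $q_i=p_i-t_i\bar g_i$ and $q_0=0$. For $1\le j\le\bar\lambda:=\max_i\lambda_i$, define
\[
D_j=\operatorname{conv}\bigcup_{i:\ \lambda_i\le j}\mathbb B\big(q_i,3(j-\lambda_i)\big),\qquad
d_j=\operatorname{dist}(\cdot,D_j),\qquad \Sigma_j=\{1\le d_j\le3\}.
\]
The sets $D_j$ are compact, $\mathbb B(0,3)\subset D_1$, and $D_j+\mathbb B(0,3)\subset D_{j+1}$. In particular, $\Sigma_j\subset D_{j+1}$, so the compact sets $\Sigma_j$ are disjoint. By (\ref{sep}),
\[
\ip{\bar g_i}{q_{i'}-q_i}+3(\lambda_i-\lambda_{i'})\le0\qquad(\lambda_{i'}\le\lambda_i).
\]
Thus $\bar g_i$ is an outer normal of $D_{\lambda_i}$ at $q_i$, and
\begin{equation}\label{normal}
d_{\lambda_i}(p_i)=t_i,\qquad\nabla d_{\lambda_i}(p_i)=\bar g_i.
\end{equation}

\emph{A convex function.} Let $H(t)=|t|$ for $|t|\ge1$ and $H(t)=(1+t^2)/2$ otherwise. The function $\operatorname{smax}(s,t)=(s+t+H(s-t))/2$ is convex, is nondecreasing in each variable, and has a Lipschitz gradient. It is at least $\max\{s,t\}$, with equality if $|s-t|\ge1$. Define
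\[
u_0(x)=\|x\|^2,\qquad u_j=\operatorname{smax}\big(u_{j-1},\,M_j(d_j^2-\tfrac12)\big),
\]
where $M_j\ge2$ is so large that $M_j(d_j^2-\frac12)\ge u_{j-1}+1$ on $\{d_j\ge1\}$. This is possible because $D_j$ is compact and $u_{j-1}$ grows at most quadratically. Each $u_j$ is nonnegative and convex, with a locally Lipschitz gradient. It equals $u_{j-1}$ on $D_j$ and $M_j(d_j^2-\frac12)$ on $\{d_j\ge1\}$.

Hence $u=u_{\bar\lambda}$ equals $\|x\|^2$ near $0$ and $M_j(d_j^2-\frac12)$ on $\Sigma_j$. Outside a compact set, $\nabla u(x)=2M_{\bar\lambda}(x-\mathbf P_{D_{\bar\lambda}}x)$. So $\nabla u$ is globally Lipschitz continuous.

\emph{Rescaling the values.} Let $\varphi(t)=\max\{0,1-|t-2|\}$. Define a continuous function $\chi_j$ by
\[
\chi_j\big(M_j(t^2-\tfrac12)\big)=\frac{\varphi(t)}{2M_jt}\qquad(1\le t\le3),
\]
and by $\chi_j=0$ outside $[M_j/2,17M_j/2]$. Along each ray from the origin, $u$ and $d_j$ are nondecreasing and $d_j$ runs from $0$ to $\infty$. Therefore $\chi_j\circ u$ vanishes outside $\Sigma_j$.

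For $\sigma>0$, let $f=\Phi\circ u$, where $\Phi'=\max\{\sigma,\sum_j\chi_j\}$. Since $u$ is convex and $\Phi'>0$, the function $f$ is pseudo-convex, and $0$ is its unique minimizer. On $\{d_j\ge1\}$, the gradient $\nabla d_j$ agrees with the nonexpansive map $V_j(x)=\mathbf P_{\mathbb B(0,1)}(x-\mathbf P_{D_j}x)$. Consequently,
\[
\nabla f=\sigma\nabla u+\sum_j\max\{0,\varphi(d_j)-2\sigma M_jd_j\}\,V_j .
\]
The $j$-th summand is $(2+2\sigma M_j)$-Lipschitz continuous, and the summands have disjoint compact supports. So $\nabla f$ is $3$-Lipschitz continuous for small $\sigma$. Finally, (\ref{normal}) gives $\nabla f(p_i)=\max\{2\sigma M_{\lambda_i}t_i,\|g_i\|\}\,\bar g_i$, which equals $g_i$ for small $\sigma$.
\end{proof}

We now prescribe a run of Algorithm 2, including its rejected trials, and verify (\ref{sep}).

\begin{proposition}\label{prop-tree}
There is a constant $C_0\ge1$, depending only on $\beta,\mu,\theta,\tau$, with the following property. Let $b\ge2$ and $m\ge1$ be integers, and suppose that
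\[
\gamma^0L\ge C_0^m\,b^2,\qquad \hu L\ge C_0^m\,b^{2+m/2}.
\]
Then there are a dimension $n\le C_0m^2b^2$, a function on $\R^n$ satisfying Assumption \ref{as} with a unique minimizer $x^*$, and a point $x^0\ne x^*$, such that every gradient evaluated in the first $b^m$ iterations of Algorithm 2 has norm at least $LR/(C_0^m\,b^{2+m/2})$.
\end{proposition}

\begin{proof}
Multiplying $f$ by a positive number and dividing $\hl,\gamma^0,\hu$ by the same number does not change the iterates. We may therefore take $L=3$.

Let $\vartheta=\theta/2$, or $\vartheta=\theta$ for plain backtracking. A trial with $r_k(\gamma)=2$ is then rejected and replaced by $\vartheta\gamma$. Set
\[
\rho=\frac{\min\{\mu,1-\theta\}}2,\qquad B=\frac{\tau}{\tau-1}+\frac2\theta,\qquad E=\Big\lceil\frac{2B}{\beta\rho}\Big\rceil,\qquad A=E\sqrt b,
\]
\[
J=\lceil m\log_\tau A\rceil+1,\qquad\Lambda=2Jmb,\qquad\zeta=32\Lambda,\qquad T=E\zeta .
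\]
Note that $1/\vartheta\ge1+2\rho$. Since $T=O(m^2b\log b)$, we can choose $C_0$ so that
\begin{equation}\label{const}
3T\le C_0^mb^2,\qquad 6BTA^m\le C_0^mb^{2+m/2}.
\end{equation}
The hypotheses then give $\gamma^0\ge T$ and $\hu\ge TA^m$.

\medskip
\emph{Step 1: the tree and the directions.} Take the complete ordered $b$-ary tree of depth $m$. For a node $v$ of depth $j$, let $T_v=TA^{m-j}$. The \emph{slot} of a node is the pair formed by its depth and its position among its siblings. There are $1+mb$ slots, each containing at most $b^m$ nodes. We choose unit vectors $e_v$ such that, for $v\ne v'$,
\begin{equation}\label{code}
\ip{e_v}{e_{v'}}=0\ \text{ for different slots},\qquad
0\le\ip{e_v}{e_{v'}}\le\frac1{2E}\ \text{ for the same slot}.
\end{equation}

An orthonormal family would do. The usual Gilbert--Varshamov argument gives a smaller dimension. Let $r=\lceil m\log_2b\rceil$, and consider words of length $2Er$ over an alphabet of size $12E$. The fraction of words that agree with a given word in at least $r$ positions is at most $\binom{2Er}{r}(12E)^{-r}\le2^{-r}$. A greedy choice thus gives $2^r\ge b^m$ words, any two of which agree in fewer than $r$ positions. Replace each letter by a standard basis vector of $\R^{12E}$, normalize, and use a separate copy of the resulting space for each slot. This gives (\ref{code}) in dimension $n=24E^2r(1+mb)$, which is at most $C_0m^2b^2$ if $C_0$ is large enough.

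\medskip
\emph{Step 2: the step sizes.} Visit the nodes in depth-first order, each node before its children. Each node $v$ receives a block of consecutive iterations, as follows.
\begin{itemize}
\item If $\gamma^k<T_v$, put $h_k=\gamma^k$ and continue the block.
\item If $\gamma^k\ge T_v$, put $h_k=\vartheta^{I}\gamma^k$, where $I\ge0$ is the largest integer for which this number is at least $T_v$, and end the block.
\end{itemize}
In both cases, put $\gamma^{k+1}=\mathbf P_{[\hl,\hu]}(\tau h_k)$.

By induction, $h_k\ge T$ for all $k$. Since $T_v\le\hu$, consecutive steps of the first kind in a block grow by a factor of at least $\tau$. A block therefore has at most $J$ iterations. Its last step lies in $[T_v,T_v/\vartheta)$, and the sum $S_v$ of its steps lies in $[T_v,BT_v]$. Define
\[
G_v=\frac{T_v}{2S_v}\in\Big[\frac1{2B},\frac12\Big],\qquad
a_v=(1+\beta\rho)G_vS_v=\frac{1+\beta\rho}2\,T_v\le T_v .
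\]

\medskip
\emph{Step 3: the gradients.} Let $x^0=a_oe_o$, where $o$ is the root. For an iteration $k$ in the block of $v$, let $w_k=0$, except in the last iteration of the block, where
\[
w_k=\frac1{\beta h_k}\sum_{c\text{ child of }v}a_ce_c .
\]
Then $\|w_k\|\le\sqrt b/(\beta A)\le\rho G_v$. We prescribe the gradient
\[
G_ve_v\ \text{ at }x^k,\qquad(1+\rho)G_ve_v-w_k\ \text{ at }z^k=x^k-h_kG_ve_v.
\]
We call the points $x^k$ and $z^k$ \emph{regular}. In the last iteration of the block, we also prescribe the gradient $-G_ve_v$ at the \emph{rejected} points
\[
x^k-\vartheta^{-i}h_kG_ve_v,\qquad1\le i\le I.
\]
All prescribed gradients have norms in $[1/(2B),1]$. They give $r_k=2$ at the rejected points and $r_k(h_k)\le2\rho\le\mu$. Hence, on any function with these gradients, Algorithm 2 uses exactly the step sizes of Step 2 and produces
\begin{equation}\label{move}
x^{k+1}=x^k-(1+\beta\rho)h_kG_ve_v+\beta h_kw_k .
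\end{equation}
We take (\ref{move}) as the definition of the points $x^k$.

Regard all these points as formal linear combinations of the vectors $e_v$. By (\ref{move}), the block of $v$ lowers the coefficient of $v$ from $a_v$ to $0$. Its final correction raises the coefficient of each child $c$ from $0$ to $a_c$. So, at a point evaluated in the block of $v$, nonzero coefficients occur only at $v$, at its later siblings, and at the later siblings of its ancestors. We call this set of nodes the \emph{stack} of $v$ and denote its size by $s_v\le mb$. Each node $v'\ne v$ in the stack has the coefficient $a_{v'}$.

The stack of $v$ contains at most one node from each slot, and no node deeper than $v$. Moreover, if $v\ne v'$ lies in the stack of $v'$, then the stack of $v$ is a proper subset of the stack of $v'$. Thus
\begin{equation}\label{stack}
v\ne v'\text{ lies in the stack of }v'\quad\Longrightarrow\quad s_{v'}>s_v .
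\end{equation}

\medskip
\emph{Step 4: the levels.} The block of $v$ has at most $2J$ regular points. In order of evaluation, give them the levels $2Js_v,2Js_v-1,\dots$. These levels belong to $(2J(s_v-1),2Js_v]$, so they lie between $1$ and $\Lambda$. Give the rejected point with index $i$ the level $\Lambda+i$.

To verify (\ref{sep}), let $p$ be a point in the block of $v$, with normalized gradient $\bar g$. Let $p'$ be the origin or another prescribed point whose level does not exceed that of $p$.

Suppose first that $p$ is regular. Then $p'$ is regular or is the origin, so its coefficients are nonnegative. From one regular point of the block to the next, the coefficient of $v$ decreases by at least $\beta\rho T/(2B)\ge\zeta$. At the last one, it equals $\beta\rho h_kG_v\ge T_v/E$. If $p'$ belongs to the same block, it follows that $\ip{e_v}{p-p'}\ge\zeta$. Otherwise, the coefficient of $v$ in $p'$ is zero, by (\ref{stack}) and the choice of the levels. At most one other node of the slot of $v$ occurs in $p'$, with a coefficient at most $T_v$. Hence (\ref{code}) gives
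\[
\ip{e_v}{p-p'}\ge\frac{T_v}E-\frac{T_v}{2E}\ge\frac\zeta2 .
\]
In both cases, $\ip{w_k}{p}=0\le\ip{w_k}{p'}$ for every $k$ in the block, and $\ip{\bar g}{e_v}\ge\frac12$. Therefore
\[
\ip{\bar g}{p-p'}\ge\zeta/4=8\Lambda\ge4(\Lambda+1).
\]

Suppose next that $p$ is the rejected point with index $i$, so that $\bar g=-e_v$. Let $\ell=h_kG_v$ for the last iteration of the block. Then $T_v/(2B)\le\ell\le T_v/2$ and $\rho\ell\ge\zeta$. The numbers $\xi_i=\vartheta^{-i}-1$ satisfy $\xi_i-\xi_{i'}\ge2\rho(i-i')$ for $i\ge i'\ge0$. The coefficient of $v$ in $p$ is
\[
(\beta\rho-\xi_i)\ell\in[-\xi_i\ell,\,-\xi_i\ell/2].
\]
If $p'$ is a rejected point of the same block, with index $i'<i$, then
\[
\ip{\bar g}{p-p'}\ge2\zeta(i-i')\ge4(i-i'+1).
\]
If $p'$ is a rejected point of another node in the slot of $v$, its index is at most $i$, and (\ref{code}) gives $\ip{e_v}{p'}\ge-\xi_iT_v/(4E)\ge-\xi_i\ell/4$. For every remaining $p'$, we have $\ip{e_v}{p'}\ge0$. In the last two cases,
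\[
\ip{\bar g}{p-p'}\ge\xi_i\ell/4\ge\zeta i/2=16\Lambda i\ge4(\Lambda+i+1).
\]
This proves (\ref{sep}).

Lemma \ref{lem-int} now provides $f$, with $x^*=0$. The prescribed run has at least one iteration per node, hence at least $b^m$ iterations. Its gradients have norms at least $1/(2B)$, while $LR=3a_o\le3TA^m$. The conclusion follows from (\ref{const}).
\end{proof}

Balancing $b$ and $m$ gives the main lower bound.

\begin{theorem}\label{th-lower}
There is a constant $C$, depending only on $\beta,\mu,\theta,\tau$, with the following property. Let $K\ge2$ and $\Gamma_K=\exp(C\sqrt{\log K})$, and suppose that
\[
\gamma^0L\ge\Gamma_K,\qquad\hu L\ge\sqrt K\,\Gamma_K .
\]
Then there are a function satisfying Assumption \ref{as} in dimension at most $\Gamma_K$, and a point $x^0\ne x^*$, such that
\[
\|\nabla f(p)\|\ge\frac{LR}{\sqrt K\,\Gamma_K}
\]
at every point $p$ evaluated in the first $K$ iterations of Algorithm 2.
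\end{theorem}
\begin{proof}
Take $m=\lceil\sqrt{\log K}\,\rceil$ and $b=\lceil K^{1/m}\rceil$. Then $2\le b\le2\exp(\sqrt{\log K})$ and $K\le b^m\le2^mK$. For a suitable $C$, both $C_0m^2b^2$ and $(\sqrt2C_0)^mb^2$ are at most $\Gamma_K$. Apply Proposition \ref{prop-tree}.
\end{proof}

\begin{remark}
The construction does not use $\kappa>0$, so it applies to every $\beta\in(0,1]$. A slightly weaker bound holds in much smaller dimension. Given $a>0$, fix $b$ with $b^a\ge C_0$, and let $K=b^m$. For sufficiently large $L$, Proposition \ref{prop-tree} gives $\epsilon_K\ge LR/(b^2K^{1/2+a})$ in dimension $O(\log^2K)$.
\end{remark}

\subsection{A matching upper bound}

We next show that a factor $\exp(c\sqrt{\log K})$ is always gained over the rate $1/K$. Define
\[
\delta_k=f(z^k)-f^*,\qquad\omega_k=\tfrac12(1-\nu)^2\hm\|\nabla f(x^k)\|^2 .
\]
The values $\delta_k$ need not decrease. The second part of the following lemma limits what the algorithm can do before it improves on an earlier value.

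\begin{lemma}\label{lem-two}
Under Assumption \ref{as}, Algorithms 1 and 2 have the following properties.
\begin{itemize}
\item[(i)] $\kappa\sum_k\ell_k^2+2(1-\nu)\sum_k\ell_k\sqrt{2\hm\delta_k}\le R^2$.
\item[(ii)] We have $\delta_j\ge\omega_j$ for every $j$. If $\delta_k\ge\delta_j-\omega_j$ for all $j<k\le j'$, then $\kappa\sum_{k=j+1}^{j'}\ell_k^2\le9\ell_j^2$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), take $y=x^*$ in (\ref{basic}) and apply Lemma \ref{lem-ball} at $x^k$ and $z^k$. Use $f(x^k)\ge f(z^k)$, (\ref{ls}) and $\hm\le1/L$, and sum over $k$.

For (ii), let $y=z^j-\hm\nabla f(z^j)$. The descent lemma and (\ref{ls}) give $f(y)\le f(z^j)-\omega_j$, so $\delta_j\ge\omega_j$. For $j<k\le j'$, we have $f(y)\le f(z^k)\le f(x^k)$. By (\ref{qc}), the bracket in (\ref{basic}) is then nonnegative. Summation gives $\kappa\sum_{k=j+1}^{j'}\ell_k^2\le\|x^{j+1}-y\|^2$. Finally, $\|x^{j+1}-y\|\le\nu\ell_j+(1+\nu)\ell_j\le3\ell_j$.
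\end{proof}

\begin{theorem}\label{th-upper}
Suppose that Assumption \ref{as} holds and $\gamma^0L\ge1$. There are constants $c,C>0$, depending only on $\beta,\nu,\theta$, such that Algorithm 2 satisfies
\[
\epsilon_K^2\le\frac{CL^2R^2}{K\exp(c\sqrt{\log K})}\qquad(K\ge1).
\]
\end{theorem}
\begin{proof}
We may assume $\epsilon_K>0$. All indices below are smaller than $K$. Put
\[
W=\frac{R^2}{\hm^2\epsilon_K^2},\qquad\omega=\tfrac12(1-\nu)^2\hm\epsilon_K^2,\qquad\lambda_k=\lfloor\delta_k/\omega\rfloor .
\]
Since $\ell_k\ge\hm\epsilon_K$, Lemma \ref{lem-two}(i) gives
\begin{equation}\label{budget}
\kappa K\le W,\qquad2(1-\nu)^2\sum_k\sqrt{\lambda_k}\le W .
\end{equation}
The first inequality settles the case $K<8$, so let $K\ge8$.

We arrange the indices in a forest. The parent of $k$ is the largest $j<k$ with $\lambda_j\le\lambda_k$, and $k$ is a root, of depth $0$, if there is no such $j$. This forest has two properties.

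First, two roots, or two children of the same parent, have different values of $\lambda$. Indeed, if $k<k'$ and $\lambda_k=\lambda_{k'}$, then $k'$ has a parent that is at least $k$.

Second, the descendants of $j$ form the longest interval $(j,j']$ on which $\lambda_k\ge\lambda_j$. Indeed, an index in this interval has its parent in $[j,j']$, so it descends from $j$ by induction. An index $k>j'$ cannot have its parent in $[j,j']$. Otherwise $\lambda_k\ge\lambda_j>\lambda_{j'+1}$, and $j'+1$ would be a later candidate for its parent.

Let $S_d$ be the sum of $\ell_k^2$ over the indices of depth at least $d$. The inequality $\lambda_k\ge\lambda_j$ implies $\delta_k\ge\delta_j-\omega\ge\delta_j-\omega_j$. We may therefore apply Lemma \ref{lem-two}(ii) to each index of depth $d$ and its descendants. This gives $\kappa S_{d+1}\le9(S_d-S_{d+1})$. With $q=9/(9+\kappa)<1$, we get $S_d\le q^dS_0\le q^dR^2/\kappa$. So at most $q^dW/\kappa$ indices have depth at least $d$.

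Now take $d=\lfloor\sqrt{\log_2(K/4)}\rfloor\ge1$. By (\ref{budget}), at most $2^{-d/2}W/(2(1-\nu)^2)$ indices have $\lambda_k\ge2^d$. Consider an index with depth less than $d$ and $\lambda_k<2^d$. By the first property, it is determined by the values of $\lambda$ on the path from its root, and all these values are less than $2^d$. The number of such indices is at most $\sum_{i=1}^d2^{di}\le2\cdot2^{d^2}\le K/2$. Adding the three counts, we obtain
\[
\frac K2\le W\Big(\frac{q^d}\kappa+\frac{2^{-d/2}}{2(1-\nu)^2}\Big).
\]
The theorem follows from the definitions of $W$ and $d$ and from $\hm=\theta\nu/L$.
\end{proof}

For fixed parameters, the conditions of Theorem \ref{th-lower} hold when $L$ is large enough. The two theorems therefore determine the worst-case rate.

\begin{corollary}
Fix the parameters of Algorithm 2. As $K\to\infty$,
\[
\sup\frac{\epsilon_K^2}{L^2R^2}=\frac1K\exp\big(-\Theta(\sqrt{\log K})\big),
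\]
where the supremum is over all dimensions, all $L\ge1/\gamma^0$, all $f$ satisfying Assumption \ref{as}, and all $x^0\ne x^*$.
\end{corollary}

\subsection{The relationship between Algorithm 2 and Algorithm 1}

Lemma \ref{lem-two} gives a different bound when the ratio $\hu/\hm$ is moderate.

\begin{theorem}\label{th-cap}
Under Assumption \ref{as}, Algorithm 1, and Algorithm 2 with $\gamma^0L\ge1$, satisfy
\[
\epsilon_K^2\le\frac{3}{(1-\nu)^2\sqrt\kappa}\cdot\frac{\hu}{\hm}\cdot\frac{R^2}{\hm^2K^{3/2}}\qquad(K\ge1).
\]
\end{theorem}
\begin{proof}
Assume $\epsilon_K>0$, fix $j<K$, and put $j_0=j$. Given $j_i$, let $j_{i+1}$ be the first index $k\in(j_i,K)$ with $\delta_k<\delta_{j_i}-\omega_{j_i}$. If there is none, put $j_{i+1}=K$ and stop. Telescoping, and using $\delta_{j_i}\ge\omega_{j_i}$ for the last $j_i<K$, gives $\sum_{i:\,j_i<K}\omega_{j_i}\le\delta_j$. By Lemma \ref{lem-two}(ii) and $\kappa\le1$,
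\[
(j_{i+1}-j_i)\hm^2\epsilon_K^2\le\sum_{k=j_i}^{j_{i+1}-1}\ell_k^2\le\frac{10}\kappa\ell_{j_i}^2\le\frac{20\,\hu^2\,\omega_{j_i}}{\kappa(1-\nu)^2\hm}.
\]
Summing over $i$ yields
\[
\sqrt{2\hm\delta_j}\ge(1-\nu)\sqrt{\kappa/10}\;\frac{\hm^2\epsilon_K}{\hu}\sqrt{K-j}.
\]
Insert this in Lemma \ref{lem-two}(i), and use $\ell_j\ge\hm\epsilon_K$, $\sum_{j<K}\sqrt{K-j}\ge\frac23K^{3/2}$ and $\frac34\sqrt{10}\le3$.
\end{proof}

For Algorithm 1 we have $\hu=\hm$, so $\epsilon_K^2=O(K^{-3/2})$. Consider the function of Theorem \ref{th-lower} and the tolerance $\epsilon=LR/(\sqrt K\,\Gamma_K)$. Algorithm 2 needs at least $K$ iterations to find a gradient of norm less than $\epsilon$. From the same starting point, Algorithm 1 with $h=1/(2L)$ and $\beta=1$ needs at most $K^{2/3+o(1)}$ iterations.

\begin{remark}
For Algorithm 2, Theorem \ref{th-cap} gives $\epsilon_K^2=O(L^2R^2K^{-1-a})$ whenever $\hu L\le K^{1/2-a}$. Hence the exponent $1/2$ in the condition on $\hu L$ in Theorem \ref{th-lower} cannot be lowered. The same theorem shows that, for a fixed cap, the function in Theorem \ref{th-lower} must depend on $K$.
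\end{remark}

\section{Worst-case rates: convex case}

In this section we show that the slowdown cannot occur for a convex function. We also include Algorithm 3 of \cite{LHWC}. It is obtained from Algorithm 2 by allowing any $\beta\in[0,1]$, requiring $\hu<4/L$, choosing $\eta\in(0,2)$, and using the correction
\[
x^{k+1}=x^k-\eta\alpha_kd^k,\qquad\alpha_k=\frac{N_k}{\|d^k\|^2},
\]
where
\[
N_k=(1-\beta)\Big(1-\frac{Lh_k}4\Big)\ell_k^2+\beta\ip{x^k-z^k}{h_k\nabla f(z^k)}.
\]
In this section, constants may depend on $\beta,\nu$ and $L\hm$. For Algorithm 3 they may also depend on $\eta$ and $L\hu$.

For $y\in\R^n$, put
\[
\hat y=y-\frac1L\nabla f(y),\qquad\psi(y)=f(y)-f^*-\frac1{2L}\|\nabla f(y)\|^2\ge0 .
\]
Let $y^k$ be a minimizer of $\psi$ over $\{x^k,z^k\}$.

\begin{lemma}\label{lem-cvx}
Suppose that Assumption \ref{as} holds and $f$ is convex. For each of Algorithms 1--3, there are constants $\kappa'>0$ and $Q\ge1$, and numbers $t_k\in[h_k/Q,Qh_k]$, such that $\|x^{k+1}-\hat y^k\|^2\le Q\ell_k^2$ and, for all $y$,
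\begin{equation}\label{cvx}
\|x^{k+1}-\hat y\|^2\le\|x^k-\hat y\|^2-\kappa'\ell_k^2-2t_k\big(\psi(y^k)-\psi(y)\big).
\end{equation}
\end{lemma}
\begin{proof}
A convex function with an $L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{Ne18}
\[
f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 .
\]
This can be rewritten as
\begin{equation}\label{psi}
\ip{\nabla f(x)}{x-\hat y}\ge\psi(x)-\psi(y)+\frac1L\|\nabla f(x)\|^2 .
\end{equation}
For Algorithms 1 and 2, (\ref{basic}) and (\ref{psi}) give (\ref{cvx}) with $t_k=h_k$ and $\kappa'=\kappa$.

For Algorithm 3, apply (\ref{psi}) at $x^k$ and $z^k$, and use $Lh_k(1-Lh_k/4)\le1$. This gives
\[
\ip{d^k}{x^k-\hat y}\ge N_k+h_k\big(\psi(y^k)-\psi(y)\big).
\]
Let $\kappa_3=(1-\beta)(1-L\hu/4)+\beta(1-\nu)>0$. By (\ref{ls}), we have $\kappa_3\ell_k^2\le N_k\le2\ell_k^2$ and $(1-\nu)\ell_k\le\|d^k\|\le2\ell_k$. Hence $\kappa_3/4\le\alpha_k\le2/(1-\nu)^2$. Expanding $\|x^k-\eta\alpha_kd^k-\hat y\|^2$ gives (\ref{cvx}) with $t_k=\eta\alpha_kh_k$ and $\kappa'=\eta(2-\eta)\kappa_3^2/4$.

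In all cases, $\|x^{k+1}-x^k\|\le2\ell_kt_k/h_k$, $\|x^k-y^k\|\le\ell_k$ and $\|y^k-\hat y^k\|\le2\ell_k/(L\hm)$. This proves the remaining bound.
\end{proof}

\begin{theorem}\label{th-convex}
Suppose that Assumption \ref{as} holds and $f$ is convex. Then Algorithm 1, and Algorithms 2 and 3 with $\gamma^0L\ge1$, satisfy
\[
\epsilon_K\le\frac{CR}{h_0+\dots+h_{K-1}}\le\frac{CR}{\hm K}.
\]
For Algorithm 2, the constant $C$ depends only on $\beta,\nu,\theta$.
\end{theorem}
\begin{proof}
Assume $\epsilon_K>0$. For $k<K$, define
\[
u_k=\epsilon_Kt_k/Q\le\ell_k,\qquad F_k=Q\psi(y^k)/\epsilon_K\ge0,\qquad U_k=u_0+\dots+u_k ,
\]
and let $U=U_{K-1}$. Since $\epsilon_K\sum_{k<K}h_k\le Q^2U$, it is enough to prove $U=O(R)$. Summing (\ref{cvx}) with $y=x^*$ and with $y=y^j$ gives
\begin{gather}
\sum_{k<K}\big(\kappa'\ell_k^2+2u_kF_k\big)\le R^2,\label{s1}\\
\sum_{k=j+1}^{j'}\big(\kappa'\ell_k^2+2u_k(F_k-F_j)\big)\le Q\ell_j^2\qquad(j<j'<K).\label{s2}
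\end{gather}
In particular, $\ell_k\le\bar\ell:=R/\sqrt{\kappa'}$. Put $a=\kappa'/4$ and $c=\min\{a,a^2/Q\}/5$. Let $j$ minimize $F_k+a\ell_k+cU_k$ over $k<K$.

We claim that $U-U_j<Q\ell_j/a$. Otherwise, let $j'$ be the first index with $t:=U_{j'}-U_j\ge Q\ell_j/a$. For $j<k\le j'$, the choice of $j$ gives $F_k-F_j\ge a(\ell_j-\ell_k)-ct$. Insert this in (\ref{s2}) and use $u_k\le\ell_k$ to get
\[
Q\ell_j^2\ge2au_{j'}^2+2a\ell_jt-2ct^2 .
\]
Since $Q\ell_j\le at$, it follows that $2ct^2\ge2au_{j'}^2+a\ell_jt$. If $u_{j'}\ge t/2$, this gives $c\ge a/4$. If $u_{j'}<t/2$, the minimality of $j'$ gives $Q\ell_j/a>t/2$, and so $c>a^2/(4Q)$. Both contradict the choice of $c$, which proves the claim.

Next consider the indices up to the first one with $U_k\ge U/2$. By (\ref{s1}), one of them, say $i$, has $F_i\le R^2/U$. It also has $U_i\le U/2+\bar\ell$. Comparing $j$ with $i$ gives $cU_j\le R^2/U+a\bar\ell+c(U/2+\bar\ell)$. Together with the claim,
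\[
\frac U2\le\frac{R^2}{cU}+\Big(\frac ac+1+\frac Qa\Big)\frac R{\sqrt{\kappa'}} .
\]
Hence $U=O(R)$.
\end{proof}

\begin{remark}
For fixed $L\hu$, the usual Huber example shows that the order in Theorem \ref{th-convex} is exact. On $\R$, let $f'(x)=\mathbf P_{[-\epsilon,\epsilon]}(Lx)$, with $x^0=R$ and $\epsilon=LR/(1+2L\hu K)$. While $f'=\epsilon$, each iteration moves by at most $2\hu\epsilon$. So all points evaluated in the first $K$ iterations lie in $[\epsilon/L,\infty)$, and $\epsilon_K=\epsilon$.
\end{remark}

\section{Conclusion}

We have determined how far the $O(1/K)$ bound for the adaptive prediction-correction algorithm of \cite{LHWC} can be improved on pseudo-convex functions. When the worst case ranges over all dimensions and all $L\ge1/\gamma^0$, the smallest squared gradient norm has the order $L^2R^2K^{-1}\exp(-\Theta(\sqrt{\log K}))$. The constant step size has a polynomially better guarantee, and so does the adaptive algorithm when the function is convex. The difference comes from long correction steps, whose endpoints the line search does not examine. We have not determined the constant in the exponential, or the exact rate when $\hu L$ grows more slowly than $\sqrt K$.

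\end{document}
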